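\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{pstatement}{Problem Statement}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\um}{u_{\max}}
\newcommand{\fr}{\mathrm{f}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Stochastic Predictive Control with Bounded Actions\\ under Arbitrary Exogenous Packet Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a stabilizable and observable linear Gaussian plant of spectral radius one, all of whose modes are excited by the process noise. It is controlled with bounded inputs over lossy sensor and control channels. Control packets are acknowledged, and the actuator buffers at least as many inputs as the reachability index. The losses are independent of the noise and the initial state, but otherwise arbitrary. We give an always feasible quadratic program whose expected closed-loop quadratic cost is, for every loss pattern, within a constant factor of the best cost attainable with the same hardware when the pattern is known in advance. The factor does not depend on the pattern, the input bound or the buffer length. For stationary channels this yields a necessary and sufficient condition for mean square boundedness. The controller needs no channel statistics and no filter at the sensor, and the plant may have Jordan blocks on the unit circle.
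\end{abstract}

\section{Introduction}

A predictive controller that acts over a network faces two limitations at once: packets are lost, and the actuator cannot make up for a loss with an arbitrarily large input. Without input bounds, linear quadratic Gaussian control over Bernoulli channels with acknowledgements separates into estimation and control \cite{Schenato,Gupta}, and the estimation error under intermittent observations has been analysed in depth \cite{Sinopoli,ParkSahai}. Sending several future inputs in each packet protects the actuator against losses \cite{QN11}, including Markovian ones \cite{QN12}. Constraints make the problem harder. For example, Trodden and Li \cite{TroddenLi} show that a constrained design based on averaged input losses can misrepresent the realized trajectories.

In the absence of noise and losses, bounded inputs globally stabilize a stabilizable linear plant exactly when its spectral radius is at most one \cite{YSS}. Under unbounded noise, mean square boundedness of Lyapunov stable plants was obtained in \cite{Ramponi} for large input bounds and in \cite{CRHL} for all positive bounds; see also \cite{GC}. Unreliable control channels were added in \cite{Amin,MCQ18}. For perfect channels, \cite{SWS} asserts that bounded variance is attainable whenever the noise-free plant can be globally stabilized, whereas \cite{MCQ} lists the case of Jordan blocks on the unit circle as open.

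The closest earlier work is that of Mishra, Chatterjee and Quevedo \cite{MCQ}. Their main theorem gives mean square boundedness under a predictive controller for every positive input bound and all positive transmission probabilities. It assumes two independent Bernoulli channels, a Kalman filter at the sensor, and semi-simple eigenvalues on the unit circle. Correlated losses are treated there by simulation only, and the bound is not compared with what other controllers could achieve. The proof uses the theorem of Pemantle and Rosenthal \cite{PR}, which requires a uniformly negative conditional drift. Such a drift is unavailable when the channel can be in a long outage. We know of no earlier characterization of the loss processes over which bounded inputs suffice.

In this article we determine the optimal cost, up to a constant factor, for each individual loss pattern. It is the sum of two terms. One is the error variance $\tr P_t$ of the remote estimator and depends only on the sensor channel. The other is $D_t^{2n-1}$ and depends only on the control channel. Here $n$ is the size of the largest Jordan block on the unit circle, and $D_t$ measures for how long the actuator has had too little authority to offset the noise. Under the assumptions of Section~\ref{s:problem}, and with a buffer at least as long as that of \cite{MCQ}, we prove the following.
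\begin{itemize}[leftmargin=*]
\item One predictive controller attains this cost for every pattern. No scheme with the same hardware does better by more than a constant factor, even if it knows all future losses (Theorem~\ref{th:main}(a)).
\item Over any jointly stationary pair of channels, mean square boundedness is attainable if and only if $\EE[\tr P_t]$ and $\EE[D_t^{2n-1}]$ are bounded in $t$. The same controller then attains it (Theorem~\ref{th:main}(b)).
\item For Bernoulli channels with success probabilities $p_s$ and $p_c$, input bound $\um$ and buffer length $b$, the least mean square bound is of order
\[
\Bigl(\frac1{p_s}+\frac1{p_c}+\frac1{\um^2\min\{1,bp_c\}^2}\Bigr)^{2n-1},
\]
with or without a filter at the sensor (Corollary~\ref{cor:bernoulli}).
\item All moments are bounded over the Gilbert--Elliott channels simulated in \cite{MCQ} (Corollary~\ref{cor:markov}). For stationary renewal channels with a filter at the sensor, mean square boundedness is attainable exactly when the inter-arrival times have finite moments of order $2n$ (Corollary~\ref{cor:renewal}).
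\end{itemize}

The design uses several known ideas. The rotating frame and the blocks of inputs come from \cite{Ramponi,CRHL}, componentwise drift constraints in a quadratic program from \cite{MCQ18,MCQ}, and the overwriting buffer from packetized predictive control \cite{QN11}. We impose the drift constraints on homogeneous sliding variables, as used in higher-order sliding mode control \cite{DLL}. These are built from Korobov's controllability function \cite{Korobov}, also known as an implicit Lyapunov function \cite{PEP}. The drift theorem is replaced by a pathwise argument over dyadic time scales.

Section~\ref{s:problem} states the problem and Section~\ref{s:setup} describes the parts of the controller. Sections~\ref{s:tract} and~\ref{s:stab} contain the quadratic program and the main theorem. Section~\ref{s:examples} applies the theorem to specific channels, and Section~\ref{s:epilogue} closes with open questions. Most proofs are in the Appendix.

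\subsection*{Notation}
Time intervals such as $[i,j)$ consist of integers, and $|I|$ is the number of elements of $I$. A \emph{dyadic} number is one of $1,2,4,\dots$. We write $v^{(i)}$ for the $i$th entry of $v$, and $u_{t:k}$ for the column that stacks $u_t,\dots,u_{t+k-1}$. The norm $\norm{\cdot}$ is Euclidean, $\norm{\cdot}_F$ is the Frobenius norm, $\norm{v}_Q^2=v^\top Qv$, and $M^\dagger$ is the pseudo-inverse of $M$.

The letters $c,K,K'$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the plant matrices, the noise and initial covariances, a moment order $r$ and a design parameter $\varrho$. They do not depend on time, the loss pattern, the input bound or the buffer length.

\section{Problem Statement}\label{s:problem}

The plant is
\begin{equation}\label{e:plant}
x_{t+1}=Ax_t+Bu^a_t+w_t,\qquad y_t=Cx_t+\varsigma_t,\qquad \norm{u_t^a}_\infty\le \um,
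\end{equation}
with state $x_t\in\R^d$, applied input $u^a_t$, measurement $y_t$ and a given bound $\um>0$.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item\label{a:plant} The pair $(A,B)$ is stabilizable, $(A,C)$ is observable, and $A$ has spectral radius one.
\item\label{a:noise} The vectors $x_0$, $w_t$, $\varsigma_t$, $t\ge0$, are independent centred Gaussians with covariances $\Sigma_{x_0}\succeq0$, $\Sigma_w\succeq0$, $\Sigma_\varsigma\succ0$. The pair $(A,\Sigma_w^{1/2})$ is controllable.
\end{enumerate}
Let $n$ be the size of the largest Jordan block of $A$ with an eigenvalue of modulus one. Thus \cite{MCQ} treats $n=1$. The other spectral radii need no discussion: below one the zero input keeps all moments bounded, and above one bounded inputs cannot keep the mean square bounded \cite{CRHL}.

At time $t$ the sensor transmits first and the controller second. We put $s_t=1$ if the sensor packet arrives and $\nu_t=1$ if the control packet arrives; otherwise these variables are $0$. The sequence $\omega=(s_t,\nu_t)_{t\ge0}$ is the \emph{loss pattern}.
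\begin{enumerate}[label=(A\arabic*),leftmargin=*,start=3]
\item\label{a:loss} The loss pattern is independent of $(x_0,(w_t),(\varsigma_t))$.
\item\label{a:ack} At time $t$ the controller knows $\nu_0,\dots,\nu_{t-1}$.
\end{enumerate}
The pattern may be deterministic, and the channels may depend on each other. By \ref{a:loss} we can fix $\omega$ and average over the Gaussian variables alone. This expectation is written $\EE_\omega$.

We allow two kinds of sensor. A \emph{plain} sensor sends $y_t$, so the measurements known to the controller at time $t$ have indices $\mathcal I_t=\{j\le t:s_j=1\}$. A \emph{smart} sensor, as in \cite{Gupta,MCQ}, observes the applied inputs and sends its Kalman estimate. This gives the controller the same estimate as sending all past measurements, so we let $\mathcal I_t$ contain every index up to the last sensor arrival in $[0,t]$.

Let $x^\fr_t,y^\fr_t$ be the free response of \eqref{e:plant}, obtained with zero input. Let $\pi_t$ be the time of the last control arrival in $[0,t]$, with $\pi_t=-1$ if there is none. For a fixed pattern define
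\[
\FF_t=\sigma(y^\fr_j:j\in\mathcal I_t),\qquad \GG_t=\FF_{\pi_t},
\]
and take both to be trivial for $t<0$. Since $y_j-y_j^\fr$ is a known function of earlier inputs, $\FF_t$ is the information at the controller, and $\GG_t$ is the part of it that can have reached the actuator.

The actuator stores $b\in\{1,2,\dots,\infty\}$ inputs. A time $t$ is \emph{covered} if $\pi_t\ge0$ and $t-\pi_t<b$.

\begin{defn}
A control scheme is \emph{admissible} if, for each pattern, $u^a_t$ is $\GG_t$-measurable, satisfies $\norm{u_t^a}_\infty\le\um$, and vanishes when $t$ is not covered. It achieves \emph{mean square boundedness} if $\sup_t\EE\norm{x_t}^2<\infty$.
\end{defn}

An admissible scheme may depend measurably on the whole pattern, including its future. The scheme of \cite{MCQ} is admissible with $b$ equal to its recalculation interval, and actuators that hold their last input are included when $b=\infty$. Unlike \cite{MCQ}, we average over the initial data instead of conditioning on them.

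\begin{pstatement}
Under \ref{a:plant}--\ref{a:ack}, determine the least cost of an admissible scheme up to a constant factor, and attain it with a causal controller that solves quadratic programs.
\end{pstatement}

\section{Setup}\label{s:setup}

\subsection{Estimator}
The controller computes $\tilde x_t=\EE_\omega[x_t\mid\FF_t]$. With a plain sensor this is the Kalman filter with intermittent observations \cite{Sinopoli}. With a smart sensor it is the last received estimate, propagated through the model. Let $P_t$ be the covariance of $x_t-\tilde x_t$ for the given pattern. Under every admissible scheme this error equals $x^\fr_t-\EE_\omega[x^\fr_t\mid\FF_t]$, so $P_t$ depends on $s_0,\dots,s_t$ but not on the scheme.

Inputs are chosen on the basis of $\check x_t=\EE_\omega[x_t\mid\GG_t]$. When $\pi_t\ge0$, this is the noise-free prediction of $x_t$ from $\tilde x_{\pi_t}$.

\subsection{Actuation deficit}
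For a time interval $I$, let
\[
\Lambda(I)=\#\{j\in I:\ \pi_j\in I,\ j-\pi_j<b\}
\]
count the times covered by packets that arrive within $I$. We call $I\subset[0,\infty)$ \emph{deficient} if
\[
\um\,\Lambda(I)\le\sqrt{|I|}.
\]
On such an interval, the input that can respond to new noise is no larger in order than the accumulated noise. The empty interval is deficient, as is every interval without a control arrival. Define
\begin{equation}\label{e:Gamma}
D_t=1+\max\{T\in[0,t]:\ [t-T,t)\text{ is deficient}\},\qquad
\Gamma_t=\tr P_t+D_t^{2n-1}.
\end{equation}
These quantities appear only in the analysis.

\subsection{Integrator chains and sliding variables}
Choose coordinates in which $A=\diag(A_o,A_s)$, where $A_s$ is Schur stable and all eigenvalues of $A_o$ have modulus one. Split $B$, $C$, $x_t$ and $w_t$ accordingly. A change of coordinates alters norms and $\tr P_t$ only by constant factors.

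The multiplicative Jordan decomposition gives real matrices $U,J$ with $A_o=UJ=JU$. The matrix $J$ is unipotent, and $U$ is diagonalizable over $\mathbb C$ with eigenvalues of modulus one. Hence $\sup_{t\in\mathbb Z}\norm{U^t}<\infty$. We take a real basis in which $J$ is block diagonal with blocks $I+E$, where
\[
(Ez)^{(1)}=0,\qquad (Ez)^{(i)}=z^{(i-1)}\quad(i\ge2).
\]
The coordinates of one block form a \emph{chain}. The longest chain has length $n$.

The pair $(A_o,B_o)$ is controllable. Let $\kappa$ be its reachability index, and put
\[
H=\begin{bmatrix}B_o&A_o^{-1}B_o&\cdots&A_o^{1-\kappa}B_o\end{bmatrix},\qquad
\chi=\sup_{t\in\mathbb Z}\norm{H^\dagger U^t}_{\infty},\qquad \zeta=\um/\chi,
\]
where the matrix norm is the induced one. The matrix $H$ has full row rank.

Consider a chain of length $k\ge2$, and write its state as $z=(X,Y)\in\R\times\R^{k-1}$. On $\R^{k-1}$ let $\iota$ be the first basis vector and $E$ the shift above, and set
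\[
G=\diag\bigl(\tfrac32,\tfrac52,\dots,k-\tfrac12\bigr),\qquad
W=\int_0^\infty e^{-\theta}\,e^{-\theta E}\iota\iota^\top e^{-\theta E^\top}d\theta,\qquad \Omega=W^{-1}.
\]
For $Y\neq0$ define $V(Y)>0$ and $F(Y)$ by
\begin{equation}\label{e:V}
\norm{V(Y)^{-G}Y}_\Omega=1,\qquad F(Y)=-\tfrac12V(Y)^{1/2}\,\iota^\top\Omega\,V(Y)^{-G}Y,
\end{equation}
and put $V(0)=F(0)=0$. The \emph{sliding variable} of the chain is
\[
\sigma(z)=X-F(Y).
\]
For $k=1$ we take $V=F=0$, so that $\sigma(z)=z$. For $k=2$ one finds $\sigma(z)=z^{(1)}+\frac12\sqrt[3]{z^{(2)}}$.

\begin{lem}\label{l:korobov}
The functions $V,F$ are well defined, continuous, and smooth away from $0$, and $V$ has compact sublevel sets. For $T>0$,
\[
V(T^GY)=TV(Y),\qquad F(T^GY)=\sqrt T\,F(Y),\qquad |\sigma(z)|\le K(1+\norm z).
\]
There is $\mu\in(0,1]$ such that, for all $2\le k\le n$ and $Y\ne0$,
\begin{equation}\label{e:decay}
\nabla V(Y)^\top\bigl(EY+\iota F(Y)\bigr)\le-\mu.
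\end{equation}
\end{lem}

This is the construction of \cite{Korobov,PEP}, with the weights of integrated white noise. The Appendix contains a proof.

\subsection{Transmission protocol}
From now on $b\ge\kappa$. The buffer in the stability analysis of \cite{MCQ} has $b=\kappa$.
\begin{enumerate}[label=(TP),leftmargin=*]
\item\label{tp} A time $t$ is a \emph{start} if $\pi_t\ge0$, $t+\kappa\le\pi_t+b$, and none of the preceding $\kappa-1$ times is a start. At a start, the \emph{block} $u^a_{t:\kappa}$ is computed from $t$ and $\check x_t$ by the program of Section~\ref{s:tract}, and is applied in full. Outside the blocks the input is zero.
\end{enumerate}
This rule is causal. At time $j$ the controller knows, by \ref{a:ack}, all earlier starts and the remainder of any unfinished block. It sends the inputs that \ref{tp} prescribes on $[j,j+b)$ if the present packet arrives and no later one does. The actuator overwrites its buffer at each arrival and plays it out.

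For $b=\kappa$ this means that the controller offers a new block at every step at which the actuator is idle. The case $b=\infty$ is an idealization in which the actuator receives $\tilde x_j$ and generates the sequence itself.

\section{Tractability}\label{s:tract}

Fix $\varrho>0$, a horizon $N\ge\kappa$, and weights $Q,Q_N\succeq0$, $R\succ0$. At a start $t$, put
\[
\check z=U^{-t}\check x^o_t,\qquad v=U^{-t-1}Hu_{t:\kappa}.
\]
Let $\check z_l$ and $v_l$ be the parts of these vectors in the $l$th chain, and let $\sigma_l=\sigma(\check z_l)$. The \emph{stability constraints} are
\begin{subequations}\label{e:con}
\begin{align}
\min\{\zeta,-\varrho-\sigma_l\}\le v_l^{(1)}&\le\max\{-\zeta,\varrho-\sigma_l\}&&\text{for all }l,\label{e:con1}\\
|v_l^{(i)}|&\le\varrho&&\text{for all }l\text{ and }i\ge2,\label{e:con2}\\
\norm{u_{t:\kappa}}_\infty&\le\chi\bigl(\varrho+\max_l|\sigma_l|\bigr).\label{e:con3}
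\end{align}
\end{subequations}
Constraint \eqref{e:con1} moves a large sliding variable towards zero by at least $\zeta$, with an overshoot of at most $\varrho$. The program is
\begin{equation}\label{e:qp}
\begin{aligned}
\underset{u_{t:N}}{\text{minimize}}\quad&\EE_\omega\Bigl[\sum_{i=0}^{N-1}\bigl(\norm{x_{t+i}}_Q^2+\norm{u_{t+i}}_R^2\bigr)+\norm{x_{t+N}}^2_{Q_N}\Bigm|\GG_t\Bigr]\\
\text{subject to}\quad&\norm{u_{t:N}}_\infty\le\um\ \text{ and \eqref{e:con}},
\end{aligned}
\end{equation}
where the states are predicted under $u_{t:N}$. The first $\kappa$ inputs of the solution form the block.

\begin{prop}\label{p:qp}
For every $t$ and $\check x_t$, problem \eqref{e:qp} is a feasible, strictly convex quadratic program. Together with \ref{tp} it defines an admissible scheme.
\end{prop}
\begin{proof}
Up to an additive constant, the objective is the cost of the noise-free trajectory from $\check x_t$. It is strictly convex because $R\succ0$. The numbers $\sigma_l$ are data, so all constraints are linear.

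For feasibility, let $v_l^{(1)}$ be the projection of $-\sigma_l$ onto $[-\zeta,\zeta]$, and let the other entries of $v$ vanish. Take $u_{t:\kappa}=H^\dagger U^{t+1}v$, followed by zeros. Then \eqref{e:con1} and \eqref{e:con2} hold, and $\norm{u_{t:\kappa}}_\infty\le\chi\min\{\zeta,\max_l|\sigma_l|\}$ gives the remaining constraints.

Finally, a block that starts at $t$ is $\GG_t$-measurable, and all its times are covered because $t+\kappa\le\pi_t+b$.
\end{proof}

Apart from estimation, each block requires one program with $N$ input vectors as variables, and one scalar monotone equation \eqref{e:V} for each chain of length at least three.

\section{Stability}\label{s:stab}

Assumptions \ref{a:plant}--\ref{a:ack} are in force, the sensor is of either kind, and $r\ge2$ is fixed. We first bound every scheme from below.

\begin{lem}\label{l:lower}
Every admissible scheme satisfies $\EE_\omega\norm{x_t}^r\ge c\,\Gamma_t^{r/2}$ for all patterns and all $t\ge1$.
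\end{lem}

A bounded input needs time to recover from an outage, so the upper bound also involves earlier values of $\Gamma$. The next lemma shows that the total contribution of each value is nevertheless of the same order as the lower bound.

\begin{lem}\label{l:upper}
There is a function $\phi:[1,\infty)\times\{0,1,\dots\}\to[0,\infty)$, nondecreasing in its first argument and independent of $\omega$, $\um$ and $b\ge\kappa$, such that
\[
\sum_{j\ge0}\phi(\gamma,j)\le K\gamma^{r/2}\qquad(\gamma\ge1),
\]
and such that the scheme of Proposition~\ref{p:qp} satisfies, for all patterns and all $t\ge0$,
\begin{equation}\label{e:kernel}
\EE_\omega\bigl[\norm{x_t}^r+\norm{u^a_t}^r\bigr]\le\sum_{j=0}^t\phi(\Gamma_j,t-j).
\end{equation}
\end{lem}

Both lemmas are proved in the Appendix. They lead to the main result.

\begin{thm}\label{th:main}
Assume \ref{a:plant}--\ref{a:ack}, and let $\um>0$, $\kappa\le b\le\infty$ and $r\ge2$. Let $(x_t,u^a_t)$ be the closed loop under \eqref{e:qp} and \ref{tp}, with a plain or a smart sensor. Let $x'_t$ be the state under any admissible scheme with the same sensor, input bound and buffer length.
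\begin{enumerate}[label=\rm(\alph*),leftmargin=*]
\item For every loss pattern and every $T\ge1$,
\[
\sum_{t=0}^T\EE_\omega\bigl[\norm{x_t}^r+\norm{u_t^a}^r\bigr]
\le K\sum_{t=0}^T\Gamma_t^{r/2}
\le K'\sum_{t=0}^T\EE_\omega\norm{x'_t}^r .
\]
\item If $(s_t,\nu_t)_{t\ge0}$ is stationary, then
\[
\sup_t\EE\norm{x_t}^r\le K\liminf_{t\to\infty}\EE\,\Gamma_t^{r/2}\le K'\liminf_{t\to\infty}\EE\norm{x'_t}^r .
\]
In particular, some admissible scheme achieves mean square boundedness if and only if
\begin{equation}\label{e:criterion}
\sup_t\EE[\tr P_t]<\infty\qquad\text{and}\qquad\sup_t\EE\bigl[D_t^{2n-1}\bigr]<\infty,
\end{equation}
and in that case \eqref{e:qp} with \ref{tp} achieves it.
\item For any loss process, if a random variable $\Gamma^*$ stochastically dominates every $\Gamma_t$, then $\sup_t\EE\norm{x_t}^r\le K\,\EE[(\Gamma^*)^{r/2}]$.
\end{enumerate}
The constants do not depend on $T$, $\um$, $b$, the pattern or its law.
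\end{thm}

The proof is in the Appendix. Each condition in \eqref{e:criterion} involves only one channel. Dependence between two jointly stationary channels therefore has no effect on whether the plant can be stabilized.

\begin{remark}
The proof uses only that the inputs are admissible, vanish outside the blocks, and satisfy \eqref{e:con} on each block. The objective may therefore be changed, and the solver may stop at any feasible point. Saturated innovation feedback as in \cite{MCQ} may be added within a block, provided that the constraints hold for all realizations. The upper bounds are not claimed for the original constraints and protocol of \cite{MCQ}.
\end{remark}

\section{Examples}\label{s:examples}

We now evaluate the bounds analytically for three families of channels. The hypotheses and notation of Theorem~\ref{th:main} remain in force, and
\[
\alpha=r\bigl(n-\tfrac12\bigr).
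\]
The corollaries allow any dependence between the two channels. Their proofs are in the Appendix.

\begin{cor}[Bernoulli channels]\label{cor:bernoulli}
Let each of $(s_t)$ and $(\nu_t)$ be i.i.d., with success probabilities $p_s,p_c>0$, and put
\[
\tau=\frac1{p_s}+\frac1{p_c}+\frac1{\um^2\min\{1,bp_c\}^2}.
\]
For either sensor,
\[
\sup_t\EE\norm{x_t}^r\le K\tau^\alpha,\qquad \liminf_{t\to\infty}\EE\norm{x_t'}^r\ge c\,\tau^\alpha,
\]
with constants independent of $p_s$, $p_c$, $\um$ and $b$.
\end{cor}

In the setting of \cite{MCQ}, where $n=1$ and $b=\kappa$, the optimal mean square bound is thus of order $p_s^{-1}+p_c^{-1}+(p_c\um)^{-2}$. In general, a smart sensor gains only a constant factor over a plain one on Bernoulli channels. The same is true of lengthening the buffer beyond $\max\{\kappa,1/p_c\}$.

Call $j$ a \emph{refresh} if $s_j=1$ for a smart sensor, or if $s_{j-d+1}=\dots=s_j=1$ for a plain sensor.

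\begin{cor}[Correlated channels]\label{cor:markov}
Suppose that there are $L\ge1$ and $p>0$ with the following property. For every $j$, the interval $[j,j+L)$ contains a refresh with probability at least $p$ given $(s_i)_{i<j}$, and a control arrival with probability at least $p$ given $(\nu_i)_{i<j}$. Then $\sup_t\EE\norm{x_t}^r<\infty$ for all $r\ge2$.
\end{cor}

The hypothesis holds, from any initial channel state, for Gilbert--Elliott channels in which both states lead to the good state with positive probability and the good state has a positive success probability. This includes the channels simulated in \cite{MCQ}.

\begin{cor}[Renewal channels]\label{cor:renewal}
Let the arrivals of each channel form a stationary renewal process, with inter-arrival times distributed as $L_s$ and $L_c$. For a plain sensor assume also that $\PP(L_s=1)>0$. Some admissible scheme keeps the $r$th moment bounded if and only if
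\[
\EE L_s^{\alpha+1}<\infty\qquad\text{and}\qquad\EE L_c^{\alpha+1}<\infty,
\]
and then \eqref{e:qp} with \ref{tp} does so. For $r=2$ the exponent is $2n$.
\end{cor}

\begin{remark}
For other stationary channels the buffer can decide stabilizability. Suppose that the sensor channel is perfect, and that control packets arrive every $L$ steps, where $L$ is drawn once at random and the phase is uniform. If $b<\infty$, then $|I|/L-1\le\Lambda(I)\le b(|I|/L+1)$. For large $t$ this makes $D_t$ of order $L^2$, with constants depending on $b$ and $\um$, so \eqref{e:criterion} becomes $\EE L^{4n-2}<\infty$. If $b=\infty$, then $\Lambda(I)\ge|I|-L$, and $\EE L^{2n-1}<\infty$ is sufficient.
\end{remark}

\begin{remark}
With a smart sensor and independent Bernoulli channels, boundedness of all moments does not require acknowledgements. Let the controller send a block only at multiples of $\kappa$ at which a sensor packet arrives, using the estimate just received. The closed loop is that of \ref{tp} with $b=\kappa$ for the pattern $s_t'=\nu_t'=s_t\nu_t\mathbf 1\{\kappa\text{ divides }t\}$, to which Corollary~\ref{cor:markov} applies.
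\end{remark}

\section{Epilogue}\label{s:epilogue}

Under \ref{a:plant}--\ref{a:ack} and for $b\ge\kappa$, estimation and bounded actuation separate up to a constant factor for every loss pattern, and one quadratic program attains the resulting cost. We have not optimized the constants, which may be large for long chains. Three questions remain open here: the optimal cost for buffers shorter than $\kappa$, the optimal cost without acknowledgements, and the effect of a jammer that observes the noise and so violates \ref{a:loss}.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{l:korobov}]
The vector $\varphi(\theta)=e^{-\theta E}\iota$ has the linearly independent entries $(-\theta)^{i-1}/(i-1)!$, so $W\succ0$. Integration by parts gives $EW+WE^\top=\iota\iota^\top-W$. Moreover,
\[
(GW+WG)_{ij}=(i+j+1)W_{ij}=\int_0^\infty(2+\theta)e^{-\theta}\varphi^{(i)}(\theta)\varphi^{(j)}(\theta)\,d\theta .
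\]
Multiplying by $\Omega$ on both sides, we obtain
\begin{equation}\label{e:lyap}
\Omega E+E^\top\Omega=\Omega\iota\iota^\top\Omega-\Omega,\qquad \Omega G+G\Omega\succ0 .
\end{equation}

For $Y\ne0$, the second relation shows that $T\mapsto\norm{T^{-G}Y}^2_\Omega$ has a negative derivative. It decreases from $\infty$ to $0$, so $V(Y)$ is unique, and it is smooth by the implicit function theorem. Write $Y=V^G\hat Y$ with $\norm{\hat Y}_\Omega=1$. This representation gives the scaling relations, continuity at $0$ and compactness of the sublevel sets. It also gives $|F|\le KV^{1/2}$, and $\norm Y\ge cV^{3/2}$ when $V\ge1$. The bound on $\sigma$ follows.

Finally, $V\cdot V^{-G}(EY+\iota F)=(E-\frac12\iota\iota^\top\Omega)\hat Y$. Implicit differentiation and \eqref{e:lyap} yield
\[
\nabla V^\top(EY+\iota F)=\frac{2\hat Y^\top\Omega(E-\frac12\iota\iota^\top\Omega)\hat Y}{\hat Y^\top(\Omega G+G\Omega)\hat Y}
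=\frac{-1}{\hat Y^\top(\Omega G+G\Omega)\hat Y}.
\]
The denominator is positive and bounded on the ellipsoid $\norm{\hat Y}_\Omega=1$, which proves \eqref{e:decay}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lower}]
The Jordan form shows that $\norm{A^i}$ is of order $(1+i)^{n-1}$. By \ref{a:noise}, $\sum_{l<d}A^l\Sigma_w(A^l)^\top\succeq cI$, so $\sum_{l<d}\norm{A^{i+l}\Sigma_w^{1/2}}_F^2\ge c\norm{A^i}^2$. Consequently, for $1\le T\le t$, the vector $\Xi=\sum_{i=t-T}^{t-1}A^{t-1-i}w_i$ satisfies
\begin{equation}\label{e:var}
cT^{2n-1}\le\EE\norm\Xi^2\le KT^{2n-1}.
\end{equation}

By Jensen's inequality it suffices to treat $r=2$. We have $\EE_\omega\norm{x_t}^2\ge\tr P_t$, and also $\EE_\omega\norm{x_t}^2\ge\tr\Sigma_w>0$. It remains to prove $\EE_\omega\norm{x_t}^2\ge cT^{2n-1}$ when $T=D_t-1\ge1$.

The interval $I=[t-T,t)$ is deficient. Write $x_t=\Xi_0+\Xi+\Upsilon$, where $\Upsilon$ is the effect of the inputs at the times counted by $\Lambda(I)$. Then
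\[
\norm\Upsilon\le K_0T^{n-1}\um\Lambda(I)\le K_0T^{n-1/2}
\]
for a constant $K_0$. Every other input in $I$ is zero or $\FF_{t-T-1}$-measurable. Hence $\Xi_0$ is independent of $\Xi$.

By \eqref{e:var} there is a unit vector $g$ such that the centred Gaussian $g^\top\Xi$ has variance at least $cT^{2n-1}$. Independence and symmetry give
\[
\PP_\omega\bigl(\norm{x_t}\ge T^{n-1/2}\bigr)\ge\PP\bigl(g^\top\Xi\ge(K_0+1)T^{n-1/2}\bigr)\ge c.\qedhere
\]
\end{proof}

The proof of Lemma~\ref{l:upper} needs three auxiliary lemmas. Fix a pattern, so that the starts are deterministic. We first account for each block at the moment it begins. Put
\[
\bar x_t=x^o_t+\sum_iA_o^{t-1-i}B_ou^a_i,\qquad z_t=U^{-t}\bar x_t,\qquad \xi_t=U^{-t-1}w_t^o,
\]
where the sum is over the times $i\ge t$ that belong to a block started before $t$. Let $v_t=U^{-t-1}Hu^a_{t:\kappa}$ at starts, and $v_t=0$ otherwise. Substitution in \eqref{e:plant} gives
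\begin{equation}\label{e:z}
z_{t+1}=Jz_t+v_t+\xi_t .
\end{equation}
We extend \eqref{e:z} to all integers by setting $z_t=v_t=0$ for $t<0$, $\xi_{-1}=x_0^o$, and $\xi_t=0$ for $t<-1$.

Let $z^\fr_t$ solve the same recursion with $v\equiv0$, and put
\[
e_t=z_t^\fr-\EE_\omega[z_t^\fr\mid\GG_t].
\]
At a start we have $\bar x_t=x^o_t$, so the vector $\check z$ in \eqref{e:con} equals $z_t-e_t$.

In Lemmas~\ref{l:det}--\ref{l:persist}, all these vectors are restricted to one chain, of length $k$. Define
\[
\norm z_{[T]}=\max_i\frac{|z^{(i)}|}{T^{i-1/2}},\qquad S(z)=\max\{V(Y),\sigma(z)^2\},\qquad\lambda=\mu/4 .
\]
The function $S$ has compact sublevel sets. For every integer $j$ and $i\ge l$, the $(i,l)$ entry of the lower triangular matrix $J^j$ is $\binom j{i-l}$. In particular,
\begin{equation}\label{e:J}
\norm{J^jz}_{[T]}\le K\norm z_{[T]}\qquad(T\ge1,\ |j|\le T).
\end{equation}

The first lemma is deterministic. It gives conditions under which a bound on $S$ is halved.

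\begin{lem}\label{l:det}
There is $\epsilon\in(0,1)$, depending only on $n$ and $\varrho$, with the following property. Let $a,T,\ell$ be integers with $1\le\ell\le\epsilon T$, and suppose that
\begin{enumerate}[label=\rm(\roman*),nosep]
\item $S(z_a)\le2\lambda T$;
\item $\norm{\sum_{i\in I}\xi_i}_\infty\le\epsilon\sqrt T$ for all intervals $I\subset[a,a+2T)$ with $|I|\le\ell$;
\item $\norm{e_j}_{[T]}\le\epsilon$ for $a\le j\le a+2T$;
\item each interval $[j,j+\ell)\subset[a,a+2T)$ with $z_j\ne0$ contains at least $\sqrt T/\zeta$ starts.
\end{enumerate}
Then $S(z_j)\le\lambda T$ for $a+T\le j\le a+2T$.
\end{lem}

\begin{proof}
Here $o(1)$ denotes a quantity bounded by a function of $(\epsilon,n,\varrho)$ that tends to $0$ with $\epsilon$. Note that $1/T\le\epsilon$. If $k=1$, the statements about $Y$ are omitted.

Let $Z_j=(X_j,Y_j)$ have entries $z_j^{(i)}/T^{i-1/2}$. Then $\sigma(Z_j)=\sigma(z_j)/\sqrt T$ and $S(Z_j)=S(z_j)/T$. Let $j^*$ be the first $j\in(a,a+2T]$ with $S(Z_j)>3\lambda$, or $j^*=a+2T$ if there is none. For $a\le j<j^*$ the vector $Z_j$ lies in a fixed compact set. By \eqref{e:z}, \eqref{e:con2} and (ii) for single times,
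\begin{equation}\label{e:Y}
Y_{j+1}=Y_j+T^{-1}\bigl(EY_j+\iota X_j+o(1)\bigr)\qquad(a\le j<j^*).
\end{equation}

\emph{Step 1: the sliding variable becomes small.} Fix $i\in[a,j^*)$ and let $i\le j\le\min\{i+\ell,j^*\}$. By \eqref{e:Y}, $\norm{Y_j-Y_i}\le K\epsilon$. Uniform continuity gives $F(Y_j)=F(Y_i)+o(1)$ and $V(Y_j)=V(Y_i)+o(1)$. Put
\[
\bar\sigma_j=\sigma(Z_i)+T^{-1/2}\sum_{l=i}^{j-1}v_l^{(1)} .
\]
By (ii), $\sigma(Z_j)=\bar\sigma_j+o(1)$. If $j<j^*$ is a start, then (iii) also gives $\sigma(z_j-e_j)/\sqrt T=\bar\sigma_j+o(1)$. The two inequalities in \eqref{e:con1} therefore imply, for both signs,
\[
\pm\bar\sigma_{j+1}\le\max\{\pm\bar\sigma_j-\zeta/\sqrt T,\ \delta\},
\]
with a single $\delta=o(1)$, $\delta\ge0$. At other times $\bar\sigma_{j+1}=\bar\sigma_j$. If $[i,j)$ contains $m$ starts, iteration yields
\begin{equation}\label{e:track}
|\sigma(Z_j)|\le\max\{|\sigma(Z_i)|-m\zeta/\sqrt T,\ 0\}+o(1).
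\end{equation}

Taking $i=a$ shows that $S(Z_j)\le2\lambda+o(1)$ for $j\le\min\{a+\ell,j^*\}$. Hence $j^*>a+\ell$ when $\epsilon$ is small. For $a+\ell\le j\le j^*$ take $i=j-\ell$. Since $|\sigma(Z_i)|\le\sqrt{3\lambda}\le1$, condition (iv) and \eqref{e:track} give
\begin{equation}\label{e:slide}
\sigma(Z_j)=o(1)\qquad(a+\ell\le j\le j^*).
\end{equation}

\emph{Step 2: the other coordinates decay.} Let $a+\ell\le j<j^*$. By \eqref{e:slide}, we may replace $X_j$ by $F(Y_j)$ in \eqref{e:Y}. If $V(Y_j)\ge\lambda/2$, then $Y_j$ lies in a compact set that excludes $0$. Taylor's formula and \eqref{e:decay} give
\[
V(Y_{j+1})\le V(Y_j)-\frac{\mu-o(1)}T\le V(Y_j)-\frac{2\lambda}T .
\]
If $V(Y_j)<\lambda/2$, then $V(Y_{j+1})\le\lambda$ by uniform continuity. By induction,
\begin{equation}\label{e:Vdec}
V(Y_j)\le\max\Bigl\{2\lambda+o(1)-\frac{2\lambda(j-a-\ell)}T,\ \lambda\Bigr\}\qquad(a+\ell\le j\le j^*).
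\end{equation}
Together, \eqref{e:slide} and \eqref{e:Vdec} give $S(Z_{j^*})<3\lambda$, so $j^*=a+2T$. For $j\ge a+T$, the first term in the maximum is at most $o(1)$. Hence $S(Z_j)\le\lambda$.
\end{proof}

We fix this $\epsilon$ and introduce two local time scales. For $t\ge0$, let $D'_t-1$ be the largest $T\in[0,t]$ such that \emph{every} interval $[t-T,j)$ with $t-T\le j\le t$ is deficient. Then
\begin{equation}\label{e:Dprime}
1\le D'_t\le D_t,\qquad D'_{t-i}\ge D'_t-i\quad(0\le i<D'_t).
\end{equation}
Let $D''_t$ be the least integer $L\ge1$ such that $\EE_\omega(e_t^{(i)})^2\le L^{2i-1}$ for $i=1,\dots,k$. Put $h_t=\max\{D'_t,D''_t\}$ for $t\ge0$, and $h_t=1$ for $t<0$. Finally, let $\alpha_k=r(k-\frac12)$.

\begin{lem}\label{l:scales}
Fix $t\ge0$. For dyadic $T$ let $\bar h_T=\min\{T,\max_{t-2T\le j\le t}h_j\}$. Then
\[
\EE_\omega\bigl(\norm{z_t}+\norm{e_t}\bigr)^r\le K\sum_{T\ \mathrm{dyadic}}T^{-2}\,\bar h_T^{\,\alpha_k+2}.
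\]
\end{lem}

\begin{proof}
Fix a dyadic $T$, and put
\[
h=\max_{t-2T\le j\le t}h_j,\qquad \ell=\bigl\lceil(2\kappa\chi+2\kappa+1)\sqrt{hT}\,\bigr\rceil .
\]
If $\ell\le\epsilon T$, let $\mathcal E_T$ be the event that conditions (ii) and (iii) of Lemma~\ref{l:det} hold on $[t-2T,t]$. Otherwise let $\mathcal E_T=\emptyset$. In Steps 1 and 2 we assume $\ell\le\epsilon T$, which implies $h\le\sqrt{hT}\le\ell$.

\emph{Step 1: condition (iv) holds.} Let $[j,j+\ell)\subset[t-2T,t)$. We may assume $j\ge0$, since $z_j=0$ otherwise. If $j\le a\le j+\ell-h$, then $D'_{a+h}\le h$. So some interval $I=[a,a')$ with $1\le|I|\le h$ is not deficient, and
\[
\um\Lambda(I)>\sqrt{|I|}\ge|I|/\sqrt h .
\]
Place such intervals end to end, beginning at $j+2\kappa$, until fewer than $h$ times remain. This shows that the number of covered times in $[j+2\kappa,j+\ell)$ is at least
\[
\frac{\ell-2\kappa-h}{\um\sqrt h}\ge\frac{2\kappa\sqrt T}\zeta .
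\]
For a covered time $i$, put $i'=\max\{\pi_i,i-\kappa+1\}$. Then $\pi_{i'}=\pi_i$, and $i'+\kappa\le\pi_i+b$ because $b\ge\kappa$ and $i-\pi_i<b$. By \ref{tp} there is a start in $(i'-\kappa,i']\subset(i-2\kappa,i]$. Each start arises in this way from at most $2\kappa$ covered times. Hence $[j,j+\ell)$ contains at least $\sqrt T/\zeta$ starts.

\emph{Step 2: the probability of $\mathcal E_T$.} Suppose that a scalar martingale consists of conditional expectations of a centred Gaussian variable of variance at most $\theta$. Doob's inequality for its exponential, with Jensen's inequality, shows that its maximum modulus exceeds $x$ with probability at most
\begin{equation}\label{e:doob}
2\exp(-x^2/(2\theta)).
\end{equation}

Cover $[t-2T,t]$ by at most $2T/\ell+1$ consecutive cells $[a,a+\ell]$ with $t-2T\le a\le t$. Each sum in (ii) is a signed sum of at most three partial sums $\sum_{i=a}^{j-1}\xi_i$ within cells. By \eqref{e:doob}, condition (ii) fails with probability at most $K(T/\ell)\exp(-cT/\ell)$.

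For (iii), fix a cell and define
\[
\eta_j=e_a+\sum_{i=a}^{j-1}J^{a-1-i}\xi_i=J^{a-j}z_j^\fr-\EE_\omega[z_a^\fr\mid\GG_a]\qquad(a\le j\le a+\ell).
\]
This is a Gaussian martingale with independent increments. The variables $\xi_i$, $i\ge j$, are independent of $\GG_j$, so
\[
J^{a-j}e_j=\eta_j-\EE_\omega[\eta_j\mid\GG_j]=\eta_j-\EE_\omega[\eta_{a+\ell}\mid\GG_j].
\]
Each of the last two terms is a martingale of conditional expectations of $\eta_{a+\ell}$, in its own filtration. Since $D''_a\le h\le\ell$ (or $e_a=0$ if $a<0$), the $i$th entry of $\eta_{a+\ell}$ has variance at most
\[
h^{2i-1}+K\ell^{2i-1}\le K(\ell/T)\,T^{2i-1}.
\]
By \eqref{e:J} and \eqref{e:doob}, condition (iii) also fails with probability at most $K(T/\ell)\exp(-cT/\ell)$. As $T/\ell\ge c\sqrt{T/h}$, we conclude that
\begin{equation}\label{e:bad}
\PP_\omega(\mathcal E_T^c)\le K(\bar h_T/T)^{\alpha_k+2}.
\end{equation}
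This bound also holds when $\ell>\epsilon T$, because then $\bar h_T\ge cT$.

\emph{Step 3: descent through the scales.} We have $\bar h_T\le\max_{0\le j\le t}h_j<\infty$ and $\mathcal E_1=\emptyset$. By \eqref{e:bad} and the Borel--Cantelli lemma, there is almost surely a largest dyadic $T^*$ for which $\mathcal E_{T^*}$ fails.

If $2T>t$, condition (i) holds at $a=t-2T$, since $z_a=0$. If it holds for some dyadic $T>T^*$, Lemma~\ref{l:det} gives $S(z_{t-T})\le\lambda T$, which is condition (i) for $T/2$. By downward induction, Lemma~\ref{l:det} applies with $T=2T^*$. For this $T$ we get $S(z_t)\le\lambda T$ and $\norm{e_t}_{[T]}\le\epsilon$, and hence $\norm{z_t}+\norm{e_t}\le KT^{k-1/2}$. Therefore
\[
\bigl(\norm{z_t}+\norm{e_t}\bigr)^r\le K\sum_{T\ \mathrm{dyadic}}T^{\alpha_k}\mathbf 1_{\mathcal E_T^c}.
\]
Taking expectations and using \eqref{e:bad} completes the proof.
\end{proof}

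The third lemma shows that a large value of $h_t$ is preceded by many times at which the lower bound is large. Put $g_j=\Gamma_j^{1/(2k-1)}$, so that $g_j\ge D_j\ge1$.

\begin{lem}\label{l:persist}
If $t\ge0$ and $1\le h\le h_t$, then $g_j\ge ch$ for at least $ch$ times $j\ge0$ in $[t-h,t]$.
\end{lem}

\begin{proof}
Let $L=\lfloor c_0h\rfloor$, where the constant $c_0\le1/(2k)$ is chosen below. If $L=0$, the single time $j=t$ suffices. If $D'_t>L\ge1$, then \eqref{e:Dprime} gives $g_{t-i}\ge L/2$ for $0\le i\le L/2$, which also suffices.

It remains to treat $D'_t\le L$. In this case $D''_t\ge h$. Moreover, either $t<L$ or $[t-L,t)$ contains a control arrival. Thus $\FF_j\subset\GG_t$ for all $j\le t-L$.

Put $P_j=0$ for $j<0$, and consider the intervals
\[
I_l=\bigl(t-2lL,\ t-(2l-1)L\bigr]\subset[t-h,t],\qquad l=1,\dots,k .
\]
Suppose that each $I_l$ contains a time $j_l$ with $\tr P_{j_l}\le L^{2k-1}$. The function
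\[
\psi(m)=(J^me_t)^{(k)}=\sum_{i=1}^k\binom m{k-i}e_t^{(i)}
\]
is a polynomial in $m$ of degree less than $k$. Its value $\psi(j_l-t)$ is the error of the best $\GG_t$-measurable estimate of the last entry of
\[
J^{j_l-t}z^\fr_t=z^\fr_{j_l}+\sum_{i=j_l}^{t-1}J^{j_l-1-i}\xi_i .
\]
The estimate $\EE_\omega[z^\fr_{j_l}\mid\FF_{j_l}]$ is $\GG_t$-measurable. Comparison with it gives $\EE_\omega\psi(j_l-t)^2\le KL^{2k-1}$.

The $k$ nodes $j_l-t$ have modulus at most $2kL$ and mutual distances at least $L$. By Lagrange interpolation, the coefficient of $m^q$ in $\psi$ has root mean square at most $KL^{k-1/2-q}$. Now $e_t^{(i)}$ is the forward difference of $\psi$ of order $k-i$ at $0$. It is therefore a fixed linear combination of the coefficients with $q\ge k-i$, and
\[
\EE_\omega(e_t^{(i)})^2\le KL^{2i-1}\qquad(i=1,\dots,k).
\]
It follows that $D''_t\le K'L\le K'c_0h$, where $K'$ does not depend on $c_0$. For $c_0<1/K'$ this contradicts $D''_t\ge h$.

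Hence $\tr P_j>L^{2k-1}$ throughout some $I_l$. All $L$ times in that interval are nonnegative and satisfy $g_j>L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:upper}]
Apply Lemma~\ref{l:persist} with $h=\bar h_T$ at a nonnegative time in $[t-2T,t]$ where $h_j$ is largest. This gives
\[
\bar h_T^{\,\alpha_k+2}\le K\sum_{j=\max\{0,t-3T\}}^t\min\{g_j,T\}^{\alpha_k+1}.
\]
The bound of Lemma~\ref{l:scales} is thus at most $K\sum_{j=0}^t\phi_k(\Gamma_j,t-j)$, where
\[
\phi_k(\gamma,j)=\sum_{T\ \mathrm{dyadic},\ 3T\ge j}T^{-2}\min\{\gamma^{1/(2k-1)},T\}^{\alpha_k+1}.
\]
This function is nondecreasing in $\gamma$, and $\phi_k(\gamma,0)\ge1$. With $g=\gamma^{1/(2k-1)}$ and sums over dyadic $T$,
\[
\sum_{j\ge0}\phi_k(\gamma,j)\le4\sum_{T\le g}T^{\alpha_k}+4g^{\alpha_k+1}\sum_{T>g}T^{-1}\le Kg^{\alpha_k}=K\gamma^{r/2}.
\]

We now combine the chains. Let $M_t=\norm{z_t}+\norm{e_t}$ for the full vectors, let $\phi_0=\sum_{k=1}^n\phi_k$, and put $w_{-1}=x_0$. Then
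\[
\EE_\omega\bigl(1+M_t+\norm{w_{t-1}}\bigr)^r\le K\sum_{j=0}^t\phi_0(\Gamma_j,t-j).
\]
By \eqref{e:con3} and Lemma~\ref{l:korobov}, a block that starts at $j$ has norm at most $K(1+M_j)$. The difference $x_t^o-U^tz_t$ involves only the current block, and $A_s$ is Schur stable. So there is $\beta\in(0,1)$, depending only on $A$, such that
\[
\norm{x_t}+\norm{u_t^a}\le K\sum_{j=0}^t\beta^{t-j}\bigl(1+M_j+\norm{w_{j-1}}\bigr).
\]
Jensen's inequality gives \eqref{e:kernel} with $\phi(\gamma,j)=K\sum_{i=0}^j\beta^{j-i}\phi_0(\gamma,i)$. This function inherits monotonicity and the summation bound from $\phi_0$.
\end{proof}

For stationary channels we also have to compare different initial times. Write $\omega^{[j]}=(s_{t+j},\nu_{t+j})_{t\ge0}$.

\begin{lem}\label{l:shift}
For all $t\ge0$ and $j\ge d$, we have $\Gamma_t(\omega^{[j]})\le K\,\Gamma_{t+j}(\omega)$.
\end{lem}

\begin{proof}
Whether an interval is deficient depends only on the pattern inside it. Hence $D_t(\omega^{[j]})\le D_{t+j}(\omega)$.

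For the covariance, reveal $x^\fr_{j-d}$ and $y_0^\fr,\dots,y^\fr_{j-1}$ to the estimator. This can only reduce $P_{t+j}(\omega)$. Given these variables, $x_j^\fr$ is Gaussian with a covariance $\Sigma^*$ that does not depend on $j$. By \ref{a:noise}, the joint covariance of $(x_j^\fr,y^\fr_{j-d:d})$ given $x^\fr_{j-d}$ is nonsingular, so $\Sigma^*\succ0$. The remaining estimation problem is the one for $\omega^{[j]}$ with initial covariance $\Sigma^*$.

Choose $K\ge1$ with $\Sigma_{x_0}\preceq K\Sigma^*$. The error covariance of a fixed linear estimator is linear and monotone in the initial and noise covariances. Replacing $\Sigma^*$ by $\Sigma_{x_0}$, while keeping the estimator that is optimal for $\Sigma^*$, therefore increases it by a factor of at most $K$. Thus $P_t(\omega^{[j]})\preceq KP_{t+j}(\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Summing \eqref{e:kernel} over $t\le T$ gives the first inequality in (a). The second follows from Lemma~\ref{l:lower} and $\Gamma_0\le1+\tr\Sigma_{x_0}\le K\Gamma_1$.

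For (c), monotonicity of $\phi$ gives
\[
\EE\norm{x_t}^r\le\sum_{j=0}^t\EE\,\phi(\Gamma^*,t-j)\le K\,\EE[(\Gamma^*)^{r/2}].
\]
This calculation uses the domination only for $\Gamma_0,\dots,\Gamma_t$.

For (b), let $t'\ge t+d$. By Lemma~\ref{l:shift} and stationarity, $K\Gamma_{t'}$ stochastically dominates each of $\Gamma_0,\dots,\Gamma_t$. The preceding calculation gives $\EE\norm{x_t}^r\le K\,\EE\,\Gamma_{t'}^{r/2}$. Taking the lower limit in $t'$ proves the first inequality, and Lemma~\ref{l:lower} proves the second. For $r=2$, the first inequality shows that \eqref{e:criterion} is sufficient, and Lemma~\ref{l:lower} shows that it is necessary.
\end{proof}

The corollaries use two bounds on the covariance:
\begin{align}
\tr P_t&\ge cT^{2n-1}&&\text{if $0\le T\le t$ and no sensor packet arrives in $(t-T,t]$},\label{e:Plow}\\
\tr P_t&\le K(1+t-j)^{2n-1}&&\text{if $j=0$ or $j\le t$ is a refresh}.\label{e:Pup}
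\end{align}
The first follows from \eqref{e:var}. For the second, either $j<d$ or the last $d$ measurements are known at time $j$. Observability then gives $\tr P_j\le K$, and prediction from time $j$ gives \eqref{e:Pup}. Runs of $d$ arrivals are rare when $p_s$ is small, so Corollary~\ref{cor:bernoulli} needs a sharper estimate.

\begin{lem}\label{l:plain}
If $(s_t)$ is i.i.d.\ with success probability $p_s>0$, then for either sensor, all $t\ge0$ and all integers $m\ge1$,
\[
\PP\bigl(\tr P_t>K(m/p_s)^{2n-1}\bigr)\le2^{-m}.
\]
\end{lem}

\begin{proof}
A smart sensor gives more information, so we consider a plain one. For $T\ge2(d+n)$ put $O_i=C_oA_o^i$ and $\mathcal W=\sum_{i<T}O_i^\top O_i$. We claim that
\begin{equation}\label{e:poly}
\norm{A_o^jx}^2\le K(1+j/T)^{2n-2}\,T^{-1}x^\top\mathcal Wx\qquad(j\ge0).
\end{equation}
Indeed, $\norm{A_o^jx}$ is comparable to $\norm{J^jx}$, and $J^jx$ is a polynomial in $j$ of degree less than $n$. Let $L=\lfloor(T-d)/n\rfloor$. Interpolate at the nodes $i,i+L,\dots,i+(n-1)L$, and average the squared bounds over $0\le i<L$. This gives
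\[
\norm{A_o^jx}^2\le K(1+j/T)^{2n-2}\,T^{-1}\sum_{i<nL}\norm{A_o^ix}^2 .
\]
Observability gives $\norm{A_o^ix}^2\le K\sum_{l<d}\norm{O_{i+l}x}^2$, which proves \eqref{e:poly}.

The matrices $\mathcal M_i=\mathcal W^{-1/2}O_i^\top O_i\mathcal W^{-1/2}$, $i<T$, sum to the identity, and \eqref{e:poly} gives $\norm{\mathcal M_i}_F\le K/T$. For any $a\ge0$, independence yields
\[
\EE\Bigl\lVert\sum_{i<T}(s_{a+i}-p_s)\mathcal M_i\Bigr\rVert_F^2\le Kp_s/T .
\]
Take $T=\lceil K_0/p_s\rceil$ with a large constant $K_0$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$,
\begin{equation}\label{e:goodwindow}
\sum_{i<T}s_{a+i}O_i^\top O_i\succeq\frac{p_s}2\mathcal W\qquad\text{and}\qquad\sum_{i<T}s_{a+i}\le4p_sT .
\end{equation}

Fix a pattern satisfying \eqref{e:goodwindow}. For $i<T$ we have $y^\fr_{a+i}=O_i(x_a^\fr)^o+\upsilon_i$, where $\EE\norm{\upsilon_i}^2\le KT^{2n-1}$. Let $\delta$ be the error of the least squares estimate of $(x_a^\fr)^o$ from the received measurements in $[a,a+T)$. Since least squares is an orthogonal projection,
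\[
\frac{p_s}2\,\delta^\top\mathcal W\delta\le\sum_{i<T}s_{a+i}\norm{O_i\delta}^2\le\sum_{i<T}s_{a+i}\norm{\upsilon_i}^2 .
\]
Thus $\EE_\omega[\delta^\top\mathcal W\delta]\le KT^{2n}$. Propagate this estimate to a time $t\ge a+T$, and estimate the stable part of $x^\fr_t$ by zero. By \eqref{e:poly} and \eqref{e:var}, $\tr P_t\le K(t-a)^{2n-1}$.

If $t\ge mT$, then with probability at least $1-2^{-m}$ one of the $m$ consecutive windows in $[t-mT,t)$ satisfies \eqref{e:goodwindow}. If $t<mT$, use \eqref{e:Pup} with $j=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bernoulli}]
Put $q=\min\{1,bp_c\}$.

\emph{Lower bound.} Let $t$ be large. With probability at least $1/2$, no sensor packet arrives in the last $\lfloor1/(2p_s)\rfloor$ steps, and then \eqref{e:Plow} gives $\Gamma_t\ge cp_s^{-(2n-1)}$. In the same way, $D_t\ge1/(2p_c)$ with probability at least $1/2$. Since $\EE\Lambda(I)\le q|I|$, Markov's inequality shows that an interval of length $\lfloor(2\um q)^{-2}\rfloor$ is deficient with probability at least $1/2$. These three facts give $\EE\,\Gamma_t^{r/2}\ge c\tau^\alpha$, and Lemma~\ref{l:lower} applies.

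\emph{Upper bound.} Let $L=\min\{b,\lceil1/p_c\rceil\}$, so that $q\le Lp_c\le2$. For an integer $T$ with $1152\,\tau\le T\le t$, take $\lfloor T/(2L)\rfloor\ge T/(4L)$ disjoint cells of length $2L$ in $[t-T,t)$. A cell with an arrival in its first half contributes at least $L$ to $\Lambda([t-T,t))$. These events are independent, and each has probability at least $1-\exp(-Lp_c)\ge Lp_c/3$.

The number of such cells has mean at least $p_cT/12$. By Chernoff's bound it exceeds $p_cT/24$, except with probability at most $\exp(-p_cT/96)$. In that case
\[
\um\Lambda([t-T,t))>\um qT/24\ge\sqrt{2T},
\]
so no interval $[t-T',t)$ with $T\le T'\le2T$ is deficient. A union bound over $T,2T,4T,\dots$ gives $\PP(D_t>x\tau)\le K\exp(-cx)$ for all $x>0$. By Lemma~\ref{l:plain}, a bound of the same form holds for $\Gamma_t^{1/(2n-1)}$. Theorem~\ref{th:main}(c) completes the proof.
\end{proof}

In the last two proofs, the constants may also depend on $\um$ and on the channel laws.

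\begin{proof}[Proof of Corollary~\ref{cor:markov}]
The time since the last refresh has an exponential tail, uniformly in $t$. By \eqref{e:Pup}, so does $(\tr P_t)^{1/(2n-1)}$. Next, $\Lambda(I)$ is at least the number of control arrivals in $I$. That number stochastically dominates a binomial variable with parameters $\lfloor|I|/L\rfloor$ and $p$. Hence $I$ is deficient with probability at most $K\exp(-c|I|)$, and $D_t$ also has a uniform exponential tail. Now apply Theorem~\ref{th:main}(c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:renewal}]
Extend each renewal process to a two-sided stationary one. For a channel with inter-arrival time $L$, the arrivals before $t$ occur at $t-L_0,\ t-L_0-L_1,\dots$. The $L_i$ are independent, $L_1,L_2,\dots$ are distributed as $L$, and $\PP(L_0=i)=\PP(L\ge i)/\EE L$ for $i\ge1$. Therefore
\[
\EE L_0^\alpha<\infty\iff\EE L^{\alpha+1}<\infty .
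\]
For the sensor channel, \eqref{e:Plow} gives $\Gamma_{t-1}\ge c\min\{L_0,t\}^{2n-1}$. For the control channel, $D_t\ge\min\{L_0,t\}$. Lemma~\ref{l:lower} now proves necessity.

For sufficiency, consider first the sensor channel. The time back to the last refresh is at most $L_0+\sum_{i=1}^{\vartheta}L_i$. Here $\vartheta=0$ for a smart sensor or if $d=1$. Otherwise $\vartheta$ is the first index that completes a run of $d-1$ unit values in $L_1,L_2,\dots$. It is a stopping time with a geometric tail. Since $\{\vartheta\ge i\}$ is independent of $L_i$, Minkowski's inequality gives
\[
\Bigl(\EE\Bigl(\sum_{i=1}^\vartheta L_i\Bigr)^\alpha\Bigr)^{1/\alpha}\le(\EE L_s^\alpha)^{1/\alpha}\sum_{i\ge1}\PP(\vartheta\ge i)^{1/\alpha}<\infty .
\]
By \eqref{e:Pup}, all $\tr P_t$ are stochastically dominated by one variable with a finite moment of order $r/2$.

For the control channel, let $T$ be dyadic and $m=\lceil\sqrt{2T}/\um\rceil$. If some $[t-T',t)$ with $T\le T'<2T$ is deficient, then $[t-T,t)$ contains at most $m$ arrivals. So the event $\mathcal B_T=\{L_0+\dots+L_m>T\}$ occurs, and
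\begin{equation}\label{e:Drenew}
D_t^\alpha\le1+\sum_{T\ \mathrm{dyadic}}(2T)^\alpha\mathbf 1_{\mathcal B_T}.
\end{equation}
On $\mathcal B_T$, either $L_0>T/2$, or one of $L_1,\dots,L_m$ exceeds $T/8$, or three of them exceed $T/(4m)$. Markov's inequality with exponent $\alpha+1$ gives
\[
\PP(\mathcal B_T)\le\PP(L_0>T/2)+KT^{-\alpha-1/2}+KT^{-3\alpha/2}.
\]
The right side of \eqref{e:Drenew} thus has a finite mean, and its law does not depend on $t$. Combining the tail bounds for the two channels gives a dominating variable $\Gamma^*$ with $\EE[(\Gamma^*)^{r/2}]<\infty$, and Theorem~\ref{th:main}(c) applies.
\end{proof}

\end{document}
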